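# RECOVERING CAUSAL STRUCTURE FROM GENERIC MONOTONE STRUCTURAL EQUATIONS WHEN ONLY THE EXOGENOUS VARIABLES NEED BE UNCONFOUNDED

Claude

*Autonomous unpublished manuscript*

This paper studies the recovery of an acyclic causal diagram from one observational distribution when the errors may be dependent. Each variable is continuous and, given its parents, is a smooth increasing function of one scalar error. Growth conditions are imposed on the equations and on the smooth positive error density. The error of each exogenous (parentless) variable is independent of all other errors, but the dependence among the remaining errors is unrestricted. Neither the exogenous variables nor the confounded pairs need be known. We show that, for every such error density and almost every perturbation of the equations within a fixed finite-dimensional family, the distribution determines the adjacencies and v-structures of the diagram. When the error density is also generic subject to a confounding graph, we give a necessary and sufficient graphical condition for an arrow to be shared by all simplest diagrams that explain the distribution. Confounding then has the same effect as prior knowledge of all arrows at an explicit set of vertices.

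*Key words and phrases:* dependent errors, exogenous variable, generic identifiability, maximally oriented pattern, nonparametric structural equation, observational equivalence.

## 1. Introduction

The path analysis of Wright (1934) allows the errors of different equations to be correlated, but takes the causal diagram as given. Methods for recovering the diagram were first developed for independent errors. In that case conditional independencies determine the adjacencies and v-structures, which form the pattern (Verma and Pearl (1991), Spirtes *et al.* (2000)), and orientation rules give all further identifiable arrows (Meek (1995)). Kuroki *et al.* (2001) characterized the arrows that remain unidentified when all arrows at some vertices are known. They also gave conditions under which recognizing the exogenous variables determines the diagram.

In observational studies, independence of all errors is hard to defend. Conditional independencies can still be used when there are hidden common causes (Spirtes *et al.* (2000), Zhang (2008)), but widespread confounding may leave none. Methods that go further restrict the form of the model. Wang and Drton (2023) assume linear equations, non-Gaussian errors and no confounding between a parent and its child. Li *et al.* (2024) assume additive Gaussian errors and sublinear mechanisms. Chen *et al.* (2024) assume linear equations and instruments for every variable.

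Nonparametric equations with dependent scalar errors have been studied by Benkard and Berry (2006), Matzkin (2008), D'Haultfœuille and Février (2015), Torgovitsky (2015), Berry and Haile (2018) and Nasr-Esfahany *et al.* (2023). In these works the instruments and the exclusion restrictions are given, and the aim is to identify the equations.

We show that in the acyclic model with scalar errors the pattern itself is generically identified, under smoothness and growth conditions, provided only that the exogenous variables are unconfounded. No ordering, known instrument or intervention is used, and no parametric form is assumed for the equations or the error density. Some assumption on confounding is necessary, since otherwise a diagram without arrows explains every distribution.

Section 2 defines the model, and section 3 collects the known results that we use. In section 4 we prove that the pattern is identified (Theorem 1). For generic errors with a given confounding graph, we then determine exactly which arrows are identified (Theorem 2). The answer is the condition of Kuroki *et al.* (2001), with confounding in the place of prior knowledge.

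## 2. Preliminaries

### 2.1. Graph terminology

A *diagram* is a directed acyclic graph $G$ on $V=\{1,\dots,n\}$, $n\ge2$. We write $pa(j)$ for the parents of $j$, $fa(j)=pa(j)\cup\{j\}$ for its *family*, and $fa(C)=\bigcup_{j\in C}fa(j)$. For a second diagram $G'$ we write $pa'$ and $fa'$. A vertex is *exogenous* if it has no parents, and *endogenous* otherwise. A set is *ancestral* if it contains the parents of its members.

A *v-structure* is a subgraph $a\to j\leftarrow b$ with $a$ and $b$ nonadjacent. Two diagrams are *equivalent* if they have the same pattern. An arrow $i\to j$ is *covered* if $pa(j)=fa(i)$.

A set $T$ is *headed* if $T\subseteq fa(j)$ for some $j\in T$, called its head. The headed sets make up the characteristic imset of Studený *et al.* (2010). We shall use the following fact.

**(H)** If a nonempty set $T$ is not headed, then no vertex in the smallest ancestral set containing $T$ has a family containing $T$.

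Indeed, such a vertex would lie outside $T$. It would then be a child of every member of $T$ and an ancestor of one of them.

A *confounding graph* $B$ is a graph on $V$ whose edges $i\leftrightarrow j$, called *arcs*, join endogenous vertices of $G$. An arc and an arrow may join the same pair. A set $C$ is *connected* if the induced subgraph $B[C]$ is connected. A vertex is *pinned* if it belongs to a connected set $C$ such that

$$fa(v)\ne fa(C)\quad\text{for every }v\in C. \tag{2.1}$$

Such a set has at least two members, all endogenous. Also, $fa(C)$ is not headed. A head in $C$ would violate (2.1), and a head outside $C$ would be both a parent and a child of some member of $C$.

### 2.2. Causal diagram with dependent errors

Let $Z=(Z_1,\dots,Z_n)$ have distribution $P$ with positive density $p$ on $\mathbb R^n$. The marginal density of $Z_A$ is $p_A$, and $\partial_j$ is the derivative in the $j$th coordinate.

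A *system on $G'$* is a list $F'=(F'_j)$ of $C^2$ functions such that $F'_j$ depends only on $z_{fa'(j)}$, $\partial_jF'_j>0$, and $z_j\mapsto F'_j(z)$ is onto $\mathbb R$ for all values of the parents. Thus $F'$ is a diffeomorphism of $\mathbb R^n$. Its *errors* are $\varepsilon'_j=F'_j(Z)$, and solving for $Z_j$ gives the structural equations

$$Z_j=f'_j(Z_{pa'(j)},\varepsilon'_j).$$

Hidden common causes act through the errors. An error is *unconfounded* if it is independent of the vector of all other errors, and *confounded* otherwise.

The system *fits* $P$ if no variable $Z_j$ is a function of the confounded errors alone. This forces the errors of the exogenous vertices of $G'$ to be unconfounded. Conversely, a system fits if these errors are unconfounded and every variable responds to at least one of them. Every system with independent errors fits.

A diagram is *compatible* with $P$ if some system on it fits $P$. A compatible diagram is *simplest* if it has the fewest arrows and, subject to this, the fewest v-structures. An arrow is *identified* if it belongs to every simplest compatible diagram. All these notions depend on $P$ alone.

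Let $G$ be the true diagram. Take any system $F^0$ on $G$ and any error vector $\varepsilon$ that satisfy the following conditions.

- **(A1)** Each $F^0_j$ is $C^\infty$, each of its derivatives of positive order is bounded, and $\inf\partial_jF^0_j>0$.
- **(A2)** The vector $\varepsilon$ has a positive $C^\infty$ density $q$ which, with all its derivatives, decreases faster than any power.
- **(A3)** The error $\varepsilon_l$ is unconfounded for every exogenous vertex $l$ of $G$.

As with faithfulness, accidental coincidences must be excluded. We use a finite-dimensional perturbation of the arbitrary starting point $F^0$, in the spirit of Hunt *et al.* (1992). Put $m=2n^3$ and $M=m^n$. Let $\mathcal P_T$ consist of the products of $\exp(-|z_T|^2)$ with polynomials in $z_T$ of degree at most $3M$. By Hermite interpolation, members of $\mathcal P_T$ take arbitrary values, gradients and Hessians at any $M$ or fewer distinct points of $\mathbb R^T$.

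Let $\delta_j$ range over the sum of the spaces $\mathcal P_T$ with $j\in T\subseteq fa(j)$. Let $\Theta$ be the open neighbourhood of $0$ consisting of all $\theta=(\delta_1,\dots,\delta_n)$ with $\sup\partial_j\delta_j<1$ for each $j$. The data are generated by

$$F_j(Z)=\varepsilon_j,\qquad F_j(z)=F^0_j\bigl(z_j-\delta_j(z),\,z_{pa(j)}\bigr). \tag{2.2}$$

"Almost every" refers to Lebesgue measure. The system $F$ again satisfies (A1), so it has a Lipschitz inverse. Hence

$$p=q(F)\prod_{j}\partial_jF_j \tag{2.3}$$

and its derivatives in $(z,\theta)$ decrease rapidly in $z$, locally uniformly in $\theta$. All marginal densities are therefore smooth in $(z,\theta)$ and may be differentiated under the integral sign.

The perturbation describes the true model only. Competing systems range over all $C^2$ systems on all diagrams.

Genericity cannot be omitted. For example, let $Z$ be Gaussian, and suppose that the regression coefficient $b_j$ of $Z_j$ on $Z_1$ is nonzero for every $j$. Take any spanning tree directed away from vertex 1. Put $F'_1=z_1$, and put $F'_j=z_j-(b_j/b_c)z_c$ for each arrow $c\to j$. Then $\varepsilon'_1$ is unconfounded and correlated with every variable, so every such tree is compatible.

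## 3. Basic theories for recovering causal structure

**PROPOSITION 1.** (Chickering (1995)) *Reversing a covered arrow gives an equivalent diagram. If $G$ and $G'$ are equivalent, then $G$ can be transformed into $G'$ by successive reversals of covered arrows, reversing only arrows on which $G$ and $G'$ differ.* □

For $K\subseteq V$, let $[G]_K$ be the set of diagrams that are equivalent to $G$ and have the same parents as $G$ at every vertex of $K$. Let $Result_K(G)$ have the arrows common to all these diagrams, and lines between the other adjacent pairs. It is the maximally oriented pattern for prior knowledge of all arrows at $K$, and it is computed by the orientation rules of Meek (1995).

**PROPOSITION 2.** (Kuroki *et al.* (2001); see also Hauser and Bühlmann (2012)) *Two adjacent vertices are joined by a line in $Result_K(G)$ if and only if they have the same parents in $Result_K(G)$.* □

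The next statement is a special case of the parametric transversality theorem (Guillemin and Pollack (1974)).

**PROPOSITION 3.** *Let $\Omega\subseteq\mathbb R^d\times\mathbb R^k$ be open, and let $\Psi(u,\tau)$ be a $C^1$ map from $\Omega$ to $\mathbb R^s$, where $d<s$. If $\partial\Psi/\partial\tau$ has rank $s$ throughout $\Omega$, then the set of $\tau$ for which $\Psi(u,\tau)=0$ has a solution $u$ is null.* □

Indeed, the zero set is a manifold of dimension $d+k-s<k$, so its projection to $\mathbb R^k$ is null.

We apply this on grids. A *$T$-grid* is a product set of rational points of $\mathbb R^n$ in which each coordinate in $T$ takes $m$ values and each other coordinate takes one value. There are countably many $T$-grids, and every nonempty open set contains one. A $T$-grid has $m^{|T|}$ points, whereas a function that omits a variable of $T$ is specified on it by $m^{|T|-1}$ numbers. The idea of comparing functions of many and of few variables by counting goes back to the thirteenth problem of Hilbert (1902).

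## 4. Identification of causal structure under confounding

### 4.1. The role of exogenous variables in recovering the pattern

**THEOREM 1.** *Let $G$, $F^0$ and $q$ satisfy (A1)–(A3). For almost every $\theta\in\Theta$, the diagram $G$ is compatible with $P$, and every set headed in $G$ is headed in every compatible diagram. Consequently:*

1. *Two vertices are adjacent in $G$ if and only if they are adjacent in every compatible diagram.*
2. *$G$ is a simplest compatible diagram, and every simplest compatible diagram has the pattern of $G$.* □

In particular, two models that lie outside their exceptional sets and generate the same distribution have the same pattern, whatever their error densities.

The proof uses three lemmas. The first expresses an unconfounded error as a continuity equation. Differentiating an independence restriction is also the starting point of Matzkin (2008). For a vector field $W$ we write $Wg=\sum_iW_i\partial_ig$.

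**LEMMA 1.** *Let a system $F'$ on $G'$ fit $P$. Then there are $C^1$ vector fields $W$ on $\mathbb R^n$, called the flows of $F'$, with the following properties.*

*(a) For each $i$, $W_i=a_i+\sum_{c\in pa'(i)}a_{ic}W_c$, where the coefficients $a_i$ and $a_{ic}$ are $C^1$ functions of $z_{fa'(i)}$. In particular, $W_i$ depends only on the coordinates of $i$ and its ancestors in $G'$.*

*(b) For every set $A$ ancestral in $G'$,*

$$\sum_{i\in A}\bigl(W_i\,\partial_i\log p_A+\partial_iW_i\bigr)=0. \tag{4.1}$$

*(c) For every vertex $j$, some flow has $W_j\not\equiv0$.* □

**PROOF OF LEMMA 1.** The vector $\varepsilon'=F'(Z)$ has a positive $C^1$ density. If $\varepsilon'_l$ is unconfounded, this density factorizes, so $\varepsilon'_l$ has a positive $C^1$ density $r_l$. For each such $l$, define a flow by

$$WF'_l=1/r_l(F'_l),\qquad WF'_i=0\quad(i\ne l).$$

Solving the $i$th equation for $W_i$ gives (a).

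Let $A$ be ancestral in $G'$. If $l\notin A$, then $W_A=0$ and (4.1) is trivial. Suppose that $l\in A$. The $C^2$ diffeomorphism $e_A=F'_A(z_A)$ carries $p_A$ to the density $r_A$ of $\varepsilon'_A$, and carries $W_A$ to the field $r_l(e_l)^{-1}\partial/\partial e_l$. The ratio $r_A/r_l$ does not depend on $e_l$, so the product of the density and the field has divergence zero. This property is invariant under a change of variables. Hence $\operatorname{div}(p_AW_A)=0$, which is (b).

Finally, $W_j$ is a positive multiple of the derivative $\partial z_j/\partial e_l$ of the inverse of $F'$. If it vanished identically for every flow, then $Z_j$ would be a function of the confounded errors. This proves (c). *Q.E.D.*

**LEMMA 2.** *Let $A\subseteq V$ and $v\in T\subseteq fa(v)\cap A$. Let $z^1,\dots,z^s$, $s\le M$, have distinct projections on $T$, and let $w^1,\dots,w^s\in\mathbb R^A$ be fixed vectors with $w^t_v\ne0$. At every $\theta\in\Theta$, the derivative of*

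$$\bigl(w^t\cdot\nabla\log p_A(z^t)\bigr)_{t=1,\dots,s}$$

*with respect to $\delta_v$ has rank $s$.* □

**PROOF OF LEMMA 2.** Vary $\delta_v$ in the direction $\psi\in\mathcal P_T$, and denote the derivative by a dot. By (2.2),

$$\dot F_v=-\kappa\psi,\qquad \kappa=(\partial_vF^0_v)(z_v-\delta_v,z_{pa(v)})>0, \tag{4.2}$$

and the other $F_i$ do not change. By (2.3), $\dot p=\alpha\psi-\beta\,\partial_v\psi$, where $\alpha$ and $\beta$ are smooth and rapidly decreasing, and

$$\beta=\kappa\,q(F)\prod_{i\ne v}\partial_iF_i>0.$$

Since $T\subseteq A$, integration over the coordinates outside $A$ gives $\dot p_A=\alpha_A\psi-\beta_A\partial_v\psi$ with $\beta_A>0$.

Fix $t$. Choose $\psi$ so that its value, gradient and Hessian vanish at all $s$ points, except that $\partial_v^2\psi(z^t)=1$. The $t$th component then has derivative $-w^t_v\beta_A(z^t)/p_A(z^t)\ne0$, and the other components have derivative zero. *Q.E.D.*

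**LEMMA 3.** *For almost every $\theta$, the following hold.*

*(a) $\partial_cF_j(z)\ne0$ for all $j$, all $c\in fa(j)$ and all rational $z$.*

*(b) No $Z_j$ is a function of the errors of the endogenous vertices alone.* □

**PROOF OF LEMMA 3.** Statement (a) is clear for $c=j$. For $c\in pa(j)$, choose $\psi\in\mathcal P_{fa(j)}$ that vanishes at $z$ and whose gradient at $z$ is the $c$th unit vector. By (4.2), varying $\delta_j$ in this direction changes $\partial_cF_j(z)$ at a nonzero rate and the other first derivatives at rate zero. Proposition 3 with $d=0$ and $s=1$ gives (a).

For (b), fix an exogenous vertex $l$. Let $t_i$ be the derivative $\partial z_i/\partial e_l$ of the inverse of $F$, evaluated at $e=F(0)$. Then $t_l\ne0$, and for $j\ne l$,

$$\partial_jF_j(0)\,t_j=-\sum_{c\in pa(j)}\partial_cF_j(0)\,t_c .$$

The numbers $t_c$ on the right do not depend on $\delta_j$. On the open set where a given parent $c$ has $t_c\ne0$, the direction used in (a) changes the right side at a nonzero rate. Thus $t_j\ne0$ almost everywhere on that set. By induction along directed paths, $t_j\ne0$ almost everywhere for each descendant $j$ of $l$. Every vertex is exogenous or descends from an exogenous vertex, so (b) follows. *Q.E.D.*

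**PROOF OF THEOREM 1.** By (A3) and Lemma 3(b), $F$ fits $P$ for almost every $\theta$.

Fix a diagram $G'$ and a set $T$ that has head $j$ in $G$ but is not headed in $G'$. Let $A$ be the smallest ancestral set of $G'$ containing $T$. By (H), each family $fa'(i)$ with $i\in A$ omits a member of $T$.

Fix a $T$-grid $\Gamma$, and consider any flow of any fitting system on $G'$. The vertices of $A$ have at most $n^2$ coefficients in Lemma 1(a). Each coefficient, together with its first derivatives, is constant along a direction of $\Gamma$ that is determined by $G'$. The values of these functions on $\Gamma$ can therefore be listed in a vector $u\in\mathbb R^d$ with

$$d\le n^2(n+1)\,m^{|T|-1}<m^{|T|}. \tag{4.3}$$

By Lemma 1(a) and the product rule, the values of $W_i$ and of its first derivatives on $\Gamma$, for $i\in A$, are polynomials in $u$. These polynomials do not depend on the system or the flow.

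Now treat $u$ as a free variable. Substituting the polynomials into the left side of (4.1) at all points of $\Gamma$ defines a smooth map $\Psi(u,\theta)$ with $m^{|T|}$ components. Let $\Omega$ be the open set on which $W_j\neq0$ at every point of $\Gamma$. By Lemma 2 with $v=j$, $\partial\Psi/\partial\theta$ has rank $m^{|T|}$ on $\Omega$. By (4.3) and Proposition 3, only a null set of $\theta$ admits a zero $(u,\theta)\in\Omega$. Discard these null sets for all $G'$, $T$ and $\Gamma$. There are countably many of them.

Suppose that $G'$ is compatible for a remaining $\theta$. By Lemma 1(c), some flow has $W_j\ne0$ on a nonempty open set, and hence on a $T$-grid. By Lemma 1(b), its coefficients give a zero of $\Psi$ in $\Omega$, a contradiction. Thus every set headed in $G$ is headed in every compatible diagram.

A pair is headed exactly when it is adjacent, which gives statement 1. A compatible diagram with no more arrows than $G$ therefore has the same adjacencies as $G$. If $a\to j\leftarrow b$ is a v-structure of $G$, then $\{a,j,b\}$ is headed in that diagram. Its head is $j$, because $a$ and $b$ are nonadjacent. So the diagram contains every v-structure of $G$, which gives statement 2. *Q.E.D.*

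**COROLLARY 1.** *Assume (A1)–(A3), and suppose that every covered arrow of $G$ starts at an exogenous vertex. For almost every $\theta$, $G$ is the only simplest compatible diagram whose exogenous vertices are those of $G$.* □

Indeed, by Theorem 1 and Proposition 1, another such diagram would reverse a covered arrow of $G$, and would thus give a parent to an exogenous vertex. The corollary applies to every diagram without triangles. It also applies under the forest condition of Kuroki *et al.* (2001, Theorem 2), whose conclusion therefore holds generically with dependent errors.

### 4.2. The graphical condition for identifying arrows

We now let the error density vary subject to a confounding graph $B$. Consider densities $q^\eta$ satisfying (A2), with $\eta$ in an open subset of a Euclidean space. We assume that they are smooth in $(e,\eta)$ and that all their derivatives decrease rapidly in $e$, locally uniformly in $\eta$. We omit the superscript. The family is *flexible for $B$* if the following hold at every $\eta$.

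- **(F1)** The vectors $\varepsilon_C$ and $\varepsilon_D$ are independent whenever $C$ and $D$ are disjoint and no arc joins them.
- **(F2)** Let $D$ be connected with $|D|\ge2$. For any $s\le M$ distinct points $e^t\in\mathbb R^D$ and any vectors $b^t\in\mathbb R^D$, there is a direction of $\eta$ in which $\nabla\log q_D(e^t)$ has derivative $b^t$ for each $t$, and in which the marginal density on the vertices neither in $D$ nor joined to $D$ by an arc has derivative zero.

Flexible families exist for every $B$. The following construction uses the decomposition of Hoeffding (1948). Let $\varphi$ be the standard normal density. Let $L$ consist of the products of $\exp(-x^2)$ with polynomials of degree at most $2M$ that have mean zero under $\varphi$. Members of $L$ take arbitrary values and derivatives at up to $M$ points $x_t$: interpolate first, and then correct the mean with a multiple of $\exp(-x^2)\prod_t(x-x_t)^2$.

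For each connected $D$ with $|D|\ge2$, let $h_D$ range over the tensor product $L^{\otimes D}$, and put $h_D=0$ for singletons. For $\eta=(h_D)$ near zero, define

$$q(e)=\prod_j\varphi(e_j)\sum_{A\subseteq V}\ \prod_{D\text{ component of }B[A]}h_D(e_D).$$

Integrating out $e_j$ removes exactly the terms with $j\in A$. Hence $q$ is a density and (F1) holds. For (F2), vary $h_D$ in a direction that vanishes at the given points and has suitable gradients there.

If every component of $B$ is complete, a flexible family also passes through any density satisfying (A2) and (F1). Multiply that density by $\exp(\sum_D\psi_D)$, with $D$ connected and $\psi_D\in\mathcal P_D$, and normalize.

The graph $B$ describes the true model. It is not assumed known, and competing systems need not respect it.

**THEOREM 2.** *Let $F^0$ satisfy (A1), let the error densities form a flexible family for a confounding graph $B$, and let $K$ be the set of pinned vertices. For almost every $(\theta,\eta)$, the simplest compatible diagrams are exactly the members of $[G]_K$. Hence an arrow $i\to j$ of $G$ is unidentified if and only if $i$ and $j$ have the same parents in $Result_K(G)$.* □

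Condition (F1) implies (A3). The proofs in section 4.1 apply without change with $(\theta,\eta)$ as the parameter in Proposition 3. We therefore assume from now on that the conclusions of Lemma 3 and Theorem 1 hold. Four more lemmas are needed.

**LEMMA 4.** *Let $G'$ be equivalent to $G$, and let $S$ be a nonempty set that is not headed in $G$. There is a set $A\supseteq S$, ancestral in both diagrams, such that no family $fa'(i)$ with $i\in A$ contains $S$.* □

**PROOF OF LEMMA 4.** Call a set admissible in a diagram if it is ancestral and no member has a family containing $S$. Unions of admissible sets are admissible, so there is a largest one, $A(G)$. It contains $S$ by (H). By Proposition 1, it suffices to show that reversing a covered arrow $i\to j$ leaves $S$ not headed and does not change $A(G)$.

Put $Q=pa(i)$. The reversal changes only the families of $i$ and $j$. Both before and after it, the sets with head $i$ or $j$ are the subsets of $Q\cup\{i,j\}$ that meet $\{i,j\}$. So $S$ is still not headed, and $S\subseteq Q\cup\{i,j\}$ implies $S\subseteq Q$.

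If $i\in A(G)$, then $S\not\subseteq Q$, and hence $S\not\subseteq Q\cup\{i,j\}$. In this case $A(G)\cup\{j\}$ is admissible, so $j\in A(G)$. If $i\notin A(G)$, then $j\notin A(G)$. In both cases $A(G)$ is admissible after the reversal. By symmetry, the two largest admissible sets coincide. *Q.E.D.*

**LEMMA 5.** *For almost every $(\theta,\eta)$, the following holds. If a system on a diagram $G'$ equivalent to $G$ fits $P$, then $WF_j\equiv0$ for each of its flows $W$ and each pinned vertex $j$.* □

**PROOF OF LEMMA 5.** Fix $G'$ and a connected set $C\ni j$ satisfying (2.1). Take $A$ from Lemma 4 with $S=fa(C)$. Let $D$ be the component of $B[A]$ containing $C$, and put $T=fa(D)$. Then $S\subseteq T\subseteq A$, so no family $fa'(i)$ with $i\in A$ contains $T$. Since $A$ is ancestral in $G$, (F1) gives

$$p_A=q_D(F_D)\;q_{A\setminus D}(F_{A\setminus D})\prod_{i\in A}\partial_iF_i. \tag{4.4}$$

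For a $T$-grid $\Gamma=\{z^t\}$, define $u$ and $\Psi(u,\theta,\eta)$ from (4.1) as in the proof of Theorem 1. The bound (4.3) holds. Let $\Omega$ be the open set on which the points $F_D(z^t)$ are distinct and all the vectors $WF_D(z^t)$, computed from $(u,\theta)$, are nonzero.

Apply (F2) at the points $e^t=F_D(z^t)$. In the resulting direction of $\eta$, only the first factor of (4.4) can have a nonzero derivative. The $t$th component of $\Psi$ has derivative $b^t\cdot WF_D(z^t)$. As the $b^t$ are arbitrary, $\partial\Psi/\partial\eta$ has rank $m^{|T|}$ on $\Omega$. By Proposition 3, after a null set of parameters is discarded, $\Psi$ has no zero in $\Omega$ for any $G'$, $C$ and $\Gamma$.

Suppose that some flow has $WF_j\ne0$ on a nonempty open set $O$. We construct a $T$-grid in $O$ on which $F_D$ is injective. Start with one rational point of $O$, and treat the coordinates $c\in T$ in turn. By Lemma 3(a), $\partial_cF_D\ne0$ at each point constructed so far. Replace each point by its translates by $0,\rho,\dots,(m-1)\rho$ in coordinate $c$, where $\rho>0$ is small and rational. The new points lie in $O$. Translates of different points have different images by continuity, and translates of the same point have different images because $\partial_cF_D\ne0$.

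By Lemma 1(b), the final grid gives a zero of $\Psi$ in $\Omega$, a contradiction. *Q.E.D.*

**LEMMA 6.** *For almost every $(\theta,\eta)$, the following holds. If a system on a diagram $G'$ equivalent to $G$ fits $P$, and $WF_j\equiv0$ for each of its flows $W$, then $pa'(j)=pa(j)$.* □

**PROOF OF LEMMA 6.** Fix $G'$ and $j$ with $pa'(j)\ne pa(j)$, and fix a topological ordering of $G'$. Let $h$ be the last member of $fa(j)$ in this ordering. Let $A$ consist of $h$ and all earlier vertices. Choose $v$ and $T$ as follows.

*Case 1: $h\ne j$.* Put $v=h$ and $T=\{h\}$.

*Case 2: $h=j$.* The diagrams have the same adjacencies, so $pa(j)\subsetneq pa'(j)$. Choose $v\in pa'(j)\setminus pa(j)$, which is a child of $j$ in $G$, and put $T=\{j,v\}$.

In both cases $v\ne j$, $h\in T$ and $v\in T\subseteq fa(v)\cap A$.

Fix an $\{h\}$-grid $\Gamma$, and let $W$ be a flow with $WF_j\equiv0$. By Lemma 1(a), the components $W_c$ with $c\in A\setminus\{h\}$ do not depend on $z_h$. Thus

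$$u=\Bigl((W_c)_{c\in A\setminus\{h\}},\ \sum_{c\in A\setminus\{h\}}\partial_cW_c\Bigr)$$

is constant on $\Gamma$, and its dimension is at most $n<m$. By Lemma 3(a), $\partial_hF_j\ne0$ near $\Gamma$. There the identity $WF_j\equiv0$ gives

$$W_h=-\sum_{c\in fa(j)\setminus\{h\}}W_c\,\frac{\partial_cF_j}{\partial_hF_j},\qquad
\partial_hW_h=-\sum_{c\in fa(j)\setminus\{h\}}W_c\,\partial_h\!\left(\frac{\partial_cF_j}{\partial_hF_j}\right). \tag{4.5}$$

Treat $u$ as a free variable, and substitute (4.5) into the left side of (4.1) at the points of $\Gamma$. This defines a smooth map $\Psi(u,\theta,\eta)$ with $m$ components, on the open set $\Omega$ where $\partial_hF_j$ and $W_v$ are nonzero throughout $\Gamma$.

Since $v\ne j$, the expressions (4.5) do not depend on $\delta_v$. So Lemma 2 shows that $\partial\Psi/\partial\delta_v$ has rank $m$. By Proposition 3, after a null set of parameters is discarded, $\Psi$ has no zero in $\Omega$ for any $G'$, $j$ and $\Gamma$.

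Suppose that a system on $G'$ fits and that all its flows satisfy $WF_j\equiv0$. By Lemma 1(c), one of them has $W_v\ne0$ on some $\{h\}$-grid. This gives a zero of $\Psi$ in $\Omega$, a contradiction. *Q.E.D.*

**LEMMA 7.** *Every member of $[G]_K$ is compatible with $P$.* □

**PROOF OF LEMMA 7.** Call a system reduced if its functions at the vertices of $K$ are those of $F$ and all its other errors are unconfounded. Pinned vertices are endogenous, so a reduced system fits $P$ by Lemma 3(b). We construct reduced systems with the transformation of Rosenblatt (1952). Let $\Phi$ be the standard normal distribution function.

*Step 1: there is a reduced system on $G$.* Start with $A=V$. Suppose that a component $D$ of $B[A]$ has a member $v$ with $fa(v)=fa(D)$. Let $H_v$ be the conditional distribution function of $\varepsilon_v$ given $\varepsilon_{D\setminus\{v\}}$. Replace $F_v$ by

$$\Phi^{-1}\bigl(H_v(F_v\mid F_{D\setminus\{v\}})\bigr),$$

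delete $v$ from $A$, and repeat as long as possible.

Each $i\in D\setminus\{v\}$ is a parent of $v$, so $fa(i)\subseteq pa(v)$. The new function therefore depends only on $z_{fa(v)}$. It is smooth, has positive derivative in $z_v$, and is onto $\mathbb R$ in that variable.

By (F1), $H_v$ is also the conditional distribution function of $\varepsilon_v$ given $\varepsilon_{A\setminus\{v\}}$. So the new error is independent of $\varepsilon_{A\setminus\{v\}}$, and hence of the vector of all errors that are kept or are defined later. At the end, the new errors are mutually independent and jointly independent of the kept ones.

The kept vertices are exactly those of $K$. Indeed, every final component satisfies (2.1). Conversely, let a connected set $C$ satisfy (2.1), and suppose that $v$ is its first member to be deleted. At that moment $C\subseteq D$, so $fa(v)=fa(D)\supseteq fa(C)$, contrary to (2.1).

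*Step 2: reversal of a covered arrow.* Suppose that a diagram has a reduced system and a covered arrow $i\to j$ with $i,j\notin K$. Let $Q$ be the set of parents of $i$ in that diagram, and let $\varepsilon_*$ be the vector of the errors at all vertices other than $i$ and $j$.

The pair of errors at $i$ and $j$ is independent of $\varepsilon_*$. The vector $Z_Q$ is a function of $\varepsilon_*$, and $(Z_i,Z_j)$ is a function of $Z_Q$ and that pair. Hence the conditional distribution of $(Z_i,Z_j)$ given $\varepsilon_*$ equals that given $Z_Q$. It has the smooth positive density $p_{Q\cup\{i,j\}}/p_Q$.

Replace the functions at $j$ and $i$ by

$$\Phi^{-1}\bigl(P(Z_j\le z_j\mid z_Q)\bigr)\quad\text{and}\quad\Phi^{-1}\bigl(P(Z_i\le z_i\mid z_Q,z_j)\bigr),$$

respectively. This is a system on the diagram with the arrow reversed. Given $\varepsilon_*$, the two new errors are independent standard normal variables, so the system is reduced.

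By Proposition 1, each member of $[G]_K$ is reached from $G$ by reversing covered arrows with no end in $K$. Steps 1 and 2 give a reduced system on it. *Q.E.D.*

**PROOF OF THEOREM 2.** By Theorem 1, the simplest compatible diagrams are the compatible diagrams equivalent to $G$. By Lemmas 5 and 6, each of them has the same parents as $G$ at every pinned vertex, and so belongs to $[G]_K$. Lemma 7 gives the converse. The identified arrows are therefore the arrows of $Result_K(G)$, and Proposition 2 gives the last assertion. *Q.E.D.*

If $B$ has no arcs, then $K$ is empty and every diagram equivalent to $G$ is a simplest compatible diagram. Thus Theorem 1, which covers every error density, cannot identify more than the pattern.

**COROLLARY 2.** *Under the assumptions of Theorem 2, the following hold for almost every $(\theta,\eta)$.*

1. *All arrows of $G$ are identified if and only if every covered arrow has a pinned end.*
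2. *If the endogenous vertices are connected in $B$ and two of them have no children, then $G$ is the only simplest compatible diagram.* □

The first statement follows from Theorem 2 and Proposition 1. In the second, no family contains both childless vertices. So the set of endogenous vertices satisfies (2.1), and every arrow ends at a pinned vertex. In this case the distribution also reveals which variables are exogenous.

### 4.3. Example

Consider the first diagram of Kuroki *et al.* (2001), with arrows

$$1\to2,\quad 1\to3,\quad 2\to3,\quad 2\to4,\quad 2\to5,\quad 3\to5,\quad 4\to5.$$

Vertex 1 is exogenous. By Theorem 1, the seven adjacencies and the three arrows into vertex 5 are generically identified, for every joint density of $(\varepsilon_2,\dots,\varepsilon_5)$ allowed by (A2). Table 1 shows what Theorem 2 gives for several confounding graphs.

**Table 1.** Unidentified Arrows under Generic Confounding.

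| Arcs of $B$ | Pinned vertices | Lines in $Result_K(G)$ |
|---|---|---|
| none | none | 1–2, 1–3, 2–3, 2–4 |
| $2\leftrightarrow3$ | none | 1–2, 1–3, 2–3, 2–4 |
| $3\leftrightarrow5$ | 3, 5 | 1–2, 2–4 |
| $3\leftrightarrow4$ | 3, 4 | 1–2 |
| $2\leftrightarrow4$ | 2, 4 | none |
| all pairs in $\{2,3,4,5\}$ | 2, 3, 4, 5 | none |

In the second row $fa(2)\subset fa(3)$, so the confounding can be absorbed into the equation of $Z_3$.

In the last row, every pair except $(1,4)$ and $(1,5)$ is joined by an arrow or an arc. These two pairs are joined by the inducing paths $1\to2\leftrightarrow4$ and $1\to2\leftrightarrow5$. The graph therefore implies no conditional independence, and yet the whole diagram is identified. With independent errors, the arrow $2\to3$ remains unidentified even when vertex 1 is known to be exogenous.

## 5. Conclusion

For acyclic equations with one scalar error each, under the regularity conditions (A1) and (A2), the pattern is generically identified as soon as the exogenous variables are unconfounded. When the error density is also generic in a flexible family, the identified arrows are exactly those that prior knowledge at the pinned vertices would give.

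These results concern the population distribution of continuous variables, and they do not provide a finite-sample procedure. The exceptional sets can contain familiar models, such as linear Gaussian ones. It remains open how accurately the diagram can be estimated near those sets.
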